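# THE EXACT THRESHOLD FOR DETECTING A NECESSARY LINEAR MATRIX INEQUALITY OVER A PRODUCT OF BLOCKS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $K$ be a fixed compact convex set of symmetric matrices that contains $0$ and a matrix with a positive eigenvalue. Suppose that $K$ is a rational polytope or a neighborhood of $0$ in a rational subspace. For $A_0\succ0$, we ask whether the linear matrix inequality (LMI) $A_0-\sum_{j=1}^qL_j^T\Delta_jL_j\succeq0$ is redundant with respect to the constraints $\Delta_1,\dots,\Delta_q\in K$. Its *depth* is the factor by which $K^q$ must be shrunk to make it redundant. We identify a Gaussian constant $\vartheta(K)$ with the following property. Distinguishing redundant LMIs from those of depth at least $\gamma$ takes polynomial time if $\gamma>\vartheta(K)$, and is NP-hard if $1<\gamma<\vartheta(K)$.

In particular, unless P = NP, the constant in the Matrix Cube Theorem of Ben-Tal and Nemirovski is optimal among all polynomial-time algorithms, for every fixed rank. For unbounded rank the matrix cube problem then has no constant-factor approximation. For polytopes $K$, the same threshold governs Stand-and-Hit detection. Above it, suitably drawn rays find the constraint with a probability bounded below independently of the dimension. Below it, no efficient choice of standing points and directions guarantees an inverse polynomial probability, unless NP = RP.

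*Key words and phrases:* LMI, redundancy, matrix cube, spectrahedral containment, hardness of approximation, Stand-and-Hit method.

2020 *Mathematics Subject Classification.* 90C22, 90C60, 68Q17, 93D09.

## 1. INTRODUCTION

A constraint in a system of linear matrix inequalities is *redundant* if the other constraints imply it, and *necessary* otherwise. The Stand-and-Hit method of Jibrin and Pressman [11] looks for necessary constraints by sending random rays from an interior point. In [15], Pressman and Jibrin move this standing point to a weighted analytic center, in order to raise the small detection probabilities. This leads to a general question. How deeply must an LMI cut into the region defined by the other constraints before some efficient method is sure to find it? We answer the question when that region is a product of copies of a fixed convex set.

The basic case is the *matrix cube problem*: does $A_0+\sum_jx_jA_j\succeq0$ hold whenever $|x_j|\le1$ for all $j$? Nemirovskii [13] showed that this is NP-hard. Ben-Tal and Nemirovski [2] gave a semidefinite test that is accurate within a factor $\vartheta_r$ when $A_1,\dots,A_q$ have rank at most $r$. Here $\vartheta_2=\pi/2$, $\vartheta_4=2$, and $\vartheta_r$ grows like $\sqrt r$. With Roos [3], they extended the test to other block structures from robust control. Helton, Klep, McCullough and Schweighofer [10] evaluated $\vartheta_r$ and proved that it is sharp for this particular test. More general containment problems are studied in [12], and in an oracle model in [6].

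These results leave room for a better test. For $r=2$ there is none unless P = NP, since maximizing a convex quadratic form over a cube is a special case [2], and Briët, Regev and Saket [4] proved that the factor $\pi/2$ is optimal for that problem. We know of no earlier NP-hardness result for the matrix cube with a factor above $\pi/2$, at any rank.

Let $K$ be a compact convex set of real symmetric $r\times r$ matrices. Consider the LMI

$$A(\Delta):=A_0-\sum_{j=1}^qL_j^T\Delta_jL_j\succeq0,\qquad \Delta=(\Delta_1,\dots,\Delta_q),\tag{1.1}$$

where $A_0$ is $m\times m$ and each $L_j$ is $r\times m$. The other constraints of the system say that $\Delta\in K^q$.

**Assumption 1.1.** The following conditions are in force throughout:

- $K$ is fixed, $0\in K$, and some member of $K$ has a positive eigenvalue;
- $K$ is a polytope with rational vertices, or a neighborhood of $0$ in a subspace that has a rational basis;
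- the input consists of rational matrices $A_0\succ0$ and $L_1,\dots,L_q$, with $m$ and $q$ arbitrary.

Set
$$F(w)=\max_{D\in K}w^TDw,\qquad G(v)=\sum_{j=1}^qF(L_jv).$$
Both functions are continuous, even, nonnegative and homogeneous of degree two.

**Definition 1.1.** The *depth* of (1.1) is $\rho=\max\{G(v)\mid v^TA_0v\le1\}$. For $\gamma>1$, the problem $\mathrm{GAP}(K,\gamma)$ is to distinguish $\rho\le1$ from $\rho\ge\gamma$.

For $\tau>0$, the LMI holds on all of $\tau K^q$ if and only if $\tau\rho\le1$. Thus it is redundant exactly when $\rho\le1$.

**Definition 1.2.** For a finitely supported random vector $\zeta\in\mathbb R^r$, let $g_\zeta$ be the centered Gaussian vector with covariance $\mathbb E\,\zeta\zeta^T$. The *threshold* of $K$ is
$$\vartheta(K)=\sup\left\{\frac{\mathbb E\,F(\zeta)}{\mathbb E\,F(g_\zeta)}\ \middle|\ \mathbb E\,F(\zeta)>0\right\}\in[1,\infty].$$

The denominator is positive because the support of $g_\zeta$ contains that of $\zeta$.

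In Section 2 we show that a semidefinite program solves $\mathrm{GAP}(K,\gamma)$ for $\gamma>\vartheta(K)$. This is the Gaussian argument of [2], written for general $K$. Our main result, Theorem 3.6, is that $\mathrm{GAP}(K,\gamma)$ is NP-hard for every $1<\gamma<\vartheta(K)$. We deduce that, unless P = NP, the factor $\vartheta_r$ is optimal for every $r$, and the complex structured singular value with repeated scalar blocks has no constant-factor approximation. Section 4 applies the threshold to hit methods.

The last step of our reduction compares coordinate vectors with spread vectors by the central limit theorem. This idea comes from [4] and [8]. In [4] the objective is an $L_1$ norm taken over an $L_2$ ball, so vectors concentrated on a small part of the instance have small value. The depth is a quotient of two functions of degree two, and concentrated vectors count in full. A related difficulty ties hypercontractive norms to small-set expansion [1]. The new ingredient is Lemma 3.3, which controls concentrated vectors without any expansion hypothesis. The preliminary Lemma 3.2 uses direct sums of tests, as in Chan [5], and a uniformity norm, as in Samorodnitsky and Trevisan [17]. The conclusion resembles Raghavendra's theorem [16] on constraint satisfaction, but our only complexity-theoretic input is Håstad's theorem on linear equations [9].

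We write $A\bullet B=\mathrm{Tr}(A^TB)$, and $\mathbf{diag}[\Delta_1,\dots,\Delta_q]$ for a block-diagonal matrix. Let $\kappa$ be the largest spectral norm of a member of $K$, so that $0\le F(w)\le\kappa\|w\|_2^2$.

## 2. THE SEMIDEFINITE BOUND

Suppose first that $K$ is a polytope with vertices $D_1,\dots,D_k$, and that $\vartheta(K)<\infty$. Define

$$\hat\rho=\min\Big\{\lambda\ \Big|\ \sum_{j=1}^qZ_j\preceq\lambda A_0,\quad Z_j\succeq L_j^TD_lL_j\ \text{ for all }j,l\Big\}.\tag{2.1}$$

The dual program is

$$\max\Big\{\sum_{j,l}D_l\bullet L_jX_{jl}L_j^T\ \Big|\ X_{jl}\succeq0,\quad \sum_{l=1}^kX_{jl}=X\ \text{ for all }j,\quad A_0\bullet X=1\Big\}.\tag{2.2}$$

Both programs are strictly feasible, so both attain the value $\hat\rho$.

**Lemma 2.1.** *Let $(X,X_{jl})$ be feasible for (2.2) with value $d$, and let $v\sim N(0,X)$. Then $\mathbb E\,v^TA_0v=1$ and $\mathbb E\,G(v)\ge d/\vartheta(K)$.*

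*Proof.* The first claim is the constraint $A_0\bullet X=1$. Fix $j$ and write $L_jX_{jl}L_j^T=\sum_{i=1}^rw_{li}w_{li}^T$. Let $\zeta$ be uniform on the list of $kr$ vectors $\sqrt{kr}\,w_{li}$. Then $\mathbb E\,\zeta\zeta^T=L_jXL_j^T$, so $g_\zeta$ has the law of $L_jv$. Therefore
$$\sum_lD_l\bullet L_jX_{jl}L_j^T\le\sum_{l,i}F(w_{li})=\mathbb E\,F(\zeta)\le\vartheta(K)\,\mathbb E\,F(L_jv).$$
Sum over $j$. ☐

**Proposition 2.2.** $\rho\le\hat\rho\le\vartheta(K)\rho$.

*Proof.* An optimal solution of (2.1) gives $G(v)\le\sum_jv^TZ_jv\le\hat\rho\,v^TA_0v$ for all $v$. For an optimal solution of (2.2), Lemma 2.1 gives $\hat\rho/\vartheta(K)\le\mathbb E\,G(v)\le\rho\,\mathbb E\,v^TA_0v=\rho$. ☐

**Corollary 2.3.** *Let $K$ be any set satisfying Assumption 1.1. If $\gamma>\vartheta(K)$, then $\mathrm{GAP}(K,\gamma)$ is solvable in deterministic polynomial time.*

*Proof.* Choose $\epsilon>0$ with $(1+\epsilon)^2\vartheta(K)<\gamma$, and a rational polytope $K'$ with $K'\subseteq K\subseteq(1+\epsilon)K'$. Mark the quantities belonging to $K'$ with a prime. Since $F'\le F\le(1+\epsilon)F'$, we have $\vartheta(K')\le(1+\epsilon)\vartheta(K)$.

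By Proposition 2.2, $\rho\le1$ implies $\hat\rho'\le(1+\epsilon)\vartheta(K)$, while $\rho\ge\gamma$ implies $\hat\rho'\ge\gamma/(1+\epsilon)$. It therefore suffices to compute $\hat\rho'$ to a fixed additive accuracy. The feasible set of (2.2) has the relative interior point $X_{jl}=A_0^{-1}/(mk)$, with inner and outer radii of polynomial bit length. Hence the ellipsoid method applies [7]. ☐

## 3. HARDNESS BELOW THE THRESHOLD

3.1. **Probes and bounded functions.** We start from the following result.

**Theorem 3.1.** *(Håstad [9]) Fix $\epsilon\in(0,1/4)$. Consider a list of equations $z_az_bz_c=\beta$, each with three distinct variables taking values in $\{\pm1\}$ and a right side $\beta\in\{\pm1\}$. It is NP-hard to distinguish the following cases:*

- **Yes:** *some assignment satisfies at least a fraction $1-\epsilon$ of the equations;*
- **No:** *every assignment satisfies at most a fraction $\frac12+\epsilon$ of them.*

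For a real function $\phi$ on $H=\mathbb F_2^d$, put $\hat\phi(a)=\mathbb E_y\,(-1)^{a\cdot y}\phi(y)$, with $y$ uniform on $H$. Call $\phi$ *pure* if it is a character or the negative of one. In that case $\hat\phi$ is a signed coordinate vector.

**Definition 3.1.** Let $(\Omega,\pi)$ be a finite probability space. A *probe* on $\Omega$ with group $H$ is a random pair $u=(p,\sigma)$ of maps $p:H\to\Omega$ and $\sigma:H\to\{\pm1\}$, such that $p(y)$ has law $\pi$ for each fixed $y$. The *view* of a function $f:\Omega\to\mathbb R$ is $f_u(y)=\sigma(y)f(p(y))$. Set
$$\Phi(f)=\mathbb E_u\max_{a\in H}\widehat{f_u}(a)^2.$$

Write $\|f\|^2=\mathbb E_\pi f^2$. The function $\sqrt\Phi$ is a seminorm, and Parseval's identity gives

$$\Phi(f)\le\mathbb E_u\sum_a\widehat{f_u}(a)^2=\|f\|^2.\tag{3.1}$$

The *product* of independent probes $(p_i,\sigma_i)$, $1\le i\le t$, is the probe on the product space, with the product group, given by
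$$p(y_1,\dots,y_t)=(p_1(y_1),\dots,p_t(y_t)),\qquad\sigma(y_1,\dots,y_t)=\prod_i\sigma_i(y_i).$$

Take an instance of Theorem 3.1. Let $V$ consist of the indices of the variables that occur in it, together with a new index $0$. We define a probe on $V$ with group $\mathbb F_2^2$, called the *equation probe*. Choose a uniform equation $z_az_bz_c=\beta$ and a uniform bijection $p:\mathbb F_2^2\to\{0,a,b,c\}$. Put $\sigma(y)=\beta$ if $p(y)=0$, and $\sigma(y)=1$ otherwise. The law $\nu$ of $p(y)$ does not depend on $y$ and has full support.

A $\{\pm1\}$-valued function on $\mathbb F_2^2$ is pure exactly when the product of its four values is $1$. Hence an assignment $z$, extended by $z_0=1$, has a pure view exactly when it satisfies the chosen equation.

Let $\mathcal P_1$ be the product of $s$ equation probes. It is a probe on $\Omega=V^s$, with $\pi=\nu^s$ and $H=\mathbb F_2^{2s}$. Denote its functional by $\Phi_1$.

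**Lemma 3.2.** *In the No case, every $f:\Omega\to\mathbb R$ satisfies*
$$\Phi_1(f)\le\delta\max_\Omega f^2,\qquad\text{where }\ \delta=\big((5/8)^s+9\epsilon\big)^{1/2}.\tag{3.2}$$

*Proof.* Let $C(z)$ be the average of $\beta z_az_bz_c$ over the equations. We have $C\le2\epsilon$ on sign vectors. Since $C$ is odd and multilinear, $|C|\le2\epsilon$ on $[-1,1]^V$. The symmetric trilinear form of $C$ is
$$\tilde C(g_1,g_2,g_3)=\frac1{48}\sum_{e\in\{\pm1\}^3}e_1e_2e_3\,C(e_1g_1+e_2g_2+e_3g_3).$$
Thus $|\tilde C|\le\frac{8\cdot27}{48}\cdot2\epsilon=9\epsilon$ when all three arguments lie in $[-1,1]^V$. For any four functions $g_y:V\to[-1,1]$, indexed by $y\in\mathbb F_2^2$, the equation probe therefore satisfies

$$\Big|\mathbb E\prod_{y\in\mathbb F_2^2}\sigma(y)g_y(p(y))\Big|\le9\epsilon.\tag{3.3}$$

Indeed, given $y_0=p^{-1}(0)$, the expectation is $g_{y_0}(0)$ times the value of $\tilde C$ at the other three functions.

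Now assume $|f|\le1$, and use the identity
$$\sum_a\widehat{f_u}(a)^4=\mathbb E_{y,h,h'\in H}\ f_u(y)f_u(y+h)f_u(y+h')f_u(y+h+h').$$
Two uniform elements of $\mathbb F_2^2$ are linearly independent with probability $3/8$. So, except with probability $(5/8)^s$, there is an $i\le s$ for which $h_i$ and $h_i'$ are linearly independent. Fix such $y,h,h',i$, and fix all the equation probes except the $i$th. The $i$th coordinates of the four arguments exhaust $\mathbb F_2^2$, so (3.3) bounds the expectation over the remaining probe by $9\epsilon$. Hence $\mathbb E_u\sum_a\widehat{f_u}(a)^4\le\delta^2$, and the Cauchy–Schwarz inequality gives (3.2). ☐

3.2. **Unbounded functions.** We need a bound like (3.2) with $\|f\|^2$ in place of $\max f^2$. To obtain it we mix $\mathcal P_1$ with a second probe that ignores the equations.

The *pair probe* $\mathcal P_0$ has the same space $\Omega$ and group $H$. It draws independent points $\omega_0,\omega_1$ from $\pi$, and sets $\sigma\equiv1$ and $p(y)=\omega_{\ell(y)}$, where $\ell(y)$ is the first bit of $y$. Every $\{\pm1\}$-valued function has a pure view under $\mathcal P_0$.

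Define a probe $\mathcal P$ on $\Omega^t$, with group $H^t$, as follows. Choose a uniformly random subset $Q\subseteq\{1,\dots,t\}$. Then take the product of independent copies of $\mathcal P_1$ in the coordinates of $Q$, and of $\mathcal P_0$ in the other coordinates. From now on $\Phi$ denotes the functional of $\mathcal P$, and $\Phi_Q$ denotes the functional for a fixed $Q$.

**Lemma 3.3.** *Suppose that $\mathcal P_1$ satisfies (3.2). For every $R>0$ and every $f:\Omega^t\to\mathbb R$ with $\|f\|=1$,*
$$\sqrt{\Phi(f)}\le\Big(e^{-t/32}+\frac tR\Big)^{1/2}+2^{-t/16}+t\sqrt{\delta R}.\tag{3.4}$$

*Proof.* For $x\in\Omega^t$, let $x_{-i}$ be $x$ with its $i$th coordinate deleted, and put $m_i(x_{-i})=\mathbb E_{x_i}f(x)^2$. Call $x$ *tall at $i$* if $f(x)^2>R\,m_i(x_{-i})$. By Markov's inequality, for every fixed $x_{-i}$,

$$\Pr_{x_i\sim\pi}[x\text{ is tall at }i]\le1/R.\tag{3.5}$$

Let $S$ be the set of points that are tall at all but at most $t/8$ coordinates. We treat $f\mathbf 1_S$ and $f\mathbf 1_{S^c}$ separately.

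*The part on $S$.* By the Cauchy–Schwarz inequality, each squared Fourier coefficient of the view of $f\mathbf 1_S$ is at most
$$\mathbb E_yf(p(y))^2\cdot\mathbb E_{y'}\mathbf 1_S(p(y')).$$
Take $y,y'$ independent and uniform on $H^t$, and put $x=p(y)$, $x'=p(y')$. Then
$$\Phi(f\mathbf 1_S)\le\mathbb E\big[f(x)^2\mathbf 1_S(x')\big].$$
Let $J=\{i\notin Q\mid\ell(y_i)\ne\ell(y'_i)\}$. Each index lies in $J$ independently with probability $1/4$. Hoeffding's inequality gives $\Pr[|J|\le t/8]\le e^{-t/32}$.

Condition on $Q,y,y'$, which determine $J$. The point $x$ still has law $\pi^t$, so the conditional mean of $f(x)^2$ is $1$. For $i\in J$, the coordinate $x_i'$ has law $\pi$ and is independent of $(x,x'_{-i})$. By (3.5),
$$\mathbb E\big[f(x)^2\,\mathbf 1\{x'\text{ is tall at }i\}\ \big|\ Q,y,y'\big]\le1/R\qquad(i\in J).$$
If $|J|>t/8$ and $x'\in S$, then $x'$ is tall at some $i\in J$. Consequently

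$$\Phi(f\mathbf 1_S)\le e^{-t/32}+t/R.\tag{3.6}$$

*The part off $S$.* For each $Q$, write
$$f\mathbf 1_{S^c}=f_{Q,0}+\sum_{i\in Q}f_{Q,i}.$$
Here $f_{Q,0}$ is the restriction of $f$ to the points of $S^c$ that are tall at every member of $Q$. For $i\in Q$, the function $f_{Q,i}$ is the restriction to the points of $S^c$ for which $i$ is the least member of $Q$ at which the point is not tall.

A point of $S^c$ fails to be tall at more than $t/8$ coordinates. The random set $Q$ misses all of these with probability at most $2^{-t/8}$. By (3.1),

$$\mathbb E_Q\,\Phi_Q(f_{Q,0})\le\mathbb E_Q\|f_{Q,0}\|^2\le2^{-t/8}.\tag{3.7}$$

Next fix $Q$ and $i\in Q$, and put $h=f_{Q,i}$. Each slice $h^{x_{-i}}:x_i\mapsto h(x)$ satisfies $(h^{x_{-i}})^2\le R\,m_i(x_{-i})$ everywhere. Let $u_i$ be the $i$th factor of the probe. The coefficient $\widehat{h_u}(a)$ is an average over $y_{-i}$ of signed Fourier coefficients of the views $(h^{x_{-i}})_{u_i}$, where $x_{-i}=(p_l(y_l))_{l\ne i}$. This point has law $\pi^{t-1}$ and is independent of $u_i$. Jensen's inequality and (3.2) give

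$$\Phi_Q(f_{Q,i})\le\mathbb E_{x_{-i}}\Phi_1(h^{x_{-i}})\le\delta R\,\mathbb E\,m_i=\delta R.\tag{3.8}$$

Combine (3.6), (3.7) and (3.8) by the triangle inequality in $L_2$ of the joint law of $Q$ and the probe. This yields (3.4). ☐

**Proposition 3.4.** *For every $\eta>0$ there are constants $t,s,\epsilon$ for which $\mathcal P$ has the following properties.*

[a] *In the Yes case, some $f:\Omega^t\to\{\pm1\}$ has a pure view with probability at least $1-\eta$.*

[b] *In the No case, $\Phi(f)\le\eta\|f\|^2$ for every real function $f$.*

[c] *The probe $\mathcal P$ is a uniform member of a list, with repetitions, that can be written down in polynomial time.*

*Proof.* Choose $t$ large, then $R$ large, then $s$ large, and finally $\epsilon$ small. In this order we can make the right side of (3.4) at most $\sqrt\eta$, and also ensure $st\epsilon\le\eta$. Then [b] follows from Lemmas 3.2 and 3.3.

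For [a], take a good assignment $z$ with $z_0=1$. For $x\in V^{st}$, let $f(x)$ be the product of the values of $z$ at the $st$ entries of $x$. The view of $f$ is the tensor product of the views in the factors. It is pure whenever $z$ satisfies all the equations drawn, and at most $st$ equations are drawn.

For [c], note that an equation probe also supplies a sample from $\nu$. So $\mathcal P$ is determined by $Q$ and $2st$ independent equation probes. With $N$ equations there are $2^t(24N)^{2st}$ equally likely outcomes, and the group $H^t$ has constant size. ☐

3.3. **From probes to LMIs.** Let $\zeta$ be a finitely supported random vector with the same law as $-\zeta$, and let $\zeta_a$ be independent copies of it. For a real vector $c$ of any finite length, set
$$\Psi(c)=\mathbb E\,F\Big(\sum_ac_a\zeta_a\Big).$$
If $c$ is a signed coordinate vector, then $\Psi(c)=\mathbb E\,F(\zeta)$.

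**Lemma 3.5.** *For each $\xi>0$ there is a constant $C_\xi$, independent of the length of $c$, such that*
$$\Psi(c)\le\big(\mathbb E\,F(g_\zeta)+\xi\big)\|c\|_2^2+C_\xi\|c\|_\infty^2.$$

*Proof.* By homogeneity assume $\|c\|_2=1$. The sum $W=\sum_ac_a\zeta_a$ has mean zero and covariance $\mathbb E\,\zeta\zeta^T$. Each coordinate of $W$ has fourth moment at most $3\max\|\zeta\|_2^4$. Since $0\le F(W)\le\kappa\|W\|_2^2$, the variables $F(W)$ are uniformly integrable as $c$ varies.

Along any sequence with $\|c\|_\infty\to0$, the Lindeberg central limit theorem shows that $W\to g_\zeta$ in law, and hence $\Psi(c)\to\mathbb E\,F(g_\zeta)$. So there is $\lambda>0$ such that $\Psi(c)\le\mathbb E\,F(g_\zeta)+\xi$ whenever $\|c\|_\infty\le\lambda$. For all other $c$ we have $\Psi(c)\le\kappa\,\mathbb E\|\zeta\|_2^2$. Take $C_\xi=\kappa\lambda^{-2}\,\mathbb E\|\zeta\|_2^2$. ☐

**Theorem 3.6.** *Let $K$ satisfy Assumption 1.1. Then $\mathrm{GAP}(K,\gamma)$ is solvable in polynomial time for $\gamma>\vartheta(K)$, and is NP-hard for $1<\gamma<\vartheta(K)$. It remains NP-hard for LMIs of the form*
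$$A_0-\mathbf{diag}[\Delta_1,\dots,\Delta_q]\succeq0.\tag{3.9}$$

*Proof.* The first claim is Corollary 2.3. Let $1<\gamma<\vartheta(K)$, and choose $\zeta$ with $\mathbb E\,F(\zeta)>\gamma\,\mathbb E\,F(g_\zeta)$. Both sides depend continuously on the atoms of $\zeta$ and their probabilities, and neither changes when $\zeta$ is multiplied by an independent random sign. So we may assume that $\zeta$ is symmetric and uniform on a finite list of rational vectors.

Choose a rational number $\theta$, then $\xi>0$, and then $\eta>0$, such that
$$\mathbb E\,F(g_\zeta)+\xi+C_\xi\eta\le\theta,\qquad(1-\eta)\,\mathbb E\,F(\zeta)\ge\gamma\theta.\tag{3.10}$$
Construct the probe $\mathcal P$ of Proposition 3.4 for this $\eta$.

The matrices of the LMI act on the space of functions $f:\Omega^t\to\mathbb R$, so $m=|V|^{st}$. An index $j$ consists of an entry $u$ in the list for $\mathcal P$ and, for each $a\in H^t$, an entry $\zeta_a$ in the list for $\zeta$. The number $q$ of indices is polynomial because $|H^t|$ is constant. Define
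$$L_jf=\sum_{a\in H^t}\widehat{f_u}(a)\,\zeta_a,\qquad f^TA_0f=q\theta\|f\|^2.$$
These matrices are rational and computable in polynomial time, and $A_0$ is diagonal and positive definite. Moreover
$$G(f)=q\,\mathbb E_u\Psi\big(\widehat{f_u}\big).$$

In the Yes case, the function of Proposition 3.4[a] has $\|f\|=1$. Since $\Psi\ge0$, it satisfies $G(f)\ge q(1-\eta)\mathbb E\,F(\zeta)$. By (3.10), $\rho\ge\gamma$. In the No case, Lemma 3.5, (3.1) and Proposition 3.4[b] give, for every $f$,
$$G(f)\le q\big(\mathbb E\,F(g_\zeta)+\xi\big)\|f\|^2+qC_\xi\Phi(f)\le q\theta\|f\|^2.$$
Hence $\rho\le1$. This proves NP-hardness.

To obtain the form (3.9), fix a rational $e>0$ with $(1+e)\gamma<\vartheta(K)$, and start with an instance of $\mathrm{GAP}(K,(1+e)\gamma)$. Stack the $L_j$ into one matrix $L$, and put $M=LA_0^{-1}L^T$. Let $B$ be the Euclidean unit ball of $\mathbb R^{qr}$. Then $\rho$ is the maximum of $\Gamma(w)=\sum_jF(w_j)$ over $M^{1/2}B$.

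For $\lambda>0$, the LMI (3.9) with constant term $(M+\lambda I)^{-1}$ has depth $\rho_\lambda$ equal to the maximum of $\Gamma$ over $(M+\lambda I)^{1/2}B$. Comparing support functions shows that
$$M^{1/2}B\subseteq(M+\lambda I)^{1/2}B\subseteq M^{1/2}B+\sqrt\lambda\,B.$$
Since $\Gamma$ is a maximum of quadratic forms of norm at most $\kappa$,
$$\rho\le\rho_\lambda\le\rho+\kappa\big(2\sqrt{\lambda\,\mathrm{Tr}\,M}+\lambda\big).$$
A rational $\lambda$ of polynomial bit length makes the last term at most $e$. Multiplying the constant term by $1+e$ then gives an equivalent instance of $\mathrm{GAP}(K,\gamma)$. ☐

3.4. **The matrix cube and other blocks.** For rational symmetric matrices $A_0\succ0$ and $A_1,\dots,A_q$, the depth of $A_0+\sum_jx_jA_j\succeq0$ relative to the cube $[-1,1]^q$ is
$$\rho=\max\Big\{\sum_j|v^TA_jv|\ \Big|\ v^TA_0v\le1\Big\}.$$
Thus $1/\rho$ is the half-width of the largest cube about the origin on which the LMI holds. With $g_1,\dots,g_r$ independent standard Gaussians, define
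$$\frac1{\vartheta_r}=\min_{\|a\|_1=1}\mathbb E\Big|\sum_{l=1}^ra_lg_l^2\Big|.$$

The Matrix Cube Theorem [2] concerns the number $\hat\rho=\min\{\lambda\mid\sum_jZ_j\preceq\lambda A_0,\ Z_j\succeq\pm A_j\}$. It states that $\rho\le\hat\rho\le\vartheta_r\rho$ if $A_1,\dots,A_q$ have rank at most $r$. By [10], for even $r$,
$$\vartheta_r=\sqrt\pi\,\frac{\Gamma(1+r/4)}{\Gamma(1/2+r/4)}\sim\frac{\sqrt{\pi r}}2,$$
where $\Gamma$ now denotes the gamma function.

**Theorem 3.7.** *Fix $r\ge2$, and consider matrix cube problems in which $A_1,\dots,A_q$ have rank at most $r$. Distinguishing $\rho\le1$ from $\rho\ge\gamma$ takes polynomial time if $\gamma>\vartheta_r$, and is NP-hard if $1<\gamma<\vartheta_r$. It is already NP-hard for the pencils*
$$A_0+\mathbf{diag}[x_1D,\dots,x_qD],$$
*where $D$ is a diagonal $r\times r$ matrix depending only on $r$ and $\gamma$.*

*Proof.* For $\gamma>\vartheta_r$, use the Matrix Cube Theorem and compute $\hat\rho$ as in Corollary 2.3.

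For $1<\gamma<\vartheta_r$, choose a rational vector $a$ with $\|a\|_1>\gamma\,\mathbb E|\sum_la_lg_l^2|$. Let $D$ be the diagonal matrix with entries $a_l$, and let $K=\{xD\mid-1\le x\le1\}$. Take $\zeta$ uniform on the $r$ coordinate vectors. Then
$$\mathbb E\,F(\zeta)=\frac{\|a\|_1}r,\qquad\mathbb E\,F(g_\zeta)=\frac1r\,\mathbb E\Big|\sum_la_lg_l^2\Big|.$$
So $\vartheta(K)>\gamma$, and Theorem 3.6 applies. ☐

The structured singular value of a matrix $M$, for repeated complex scalar blocks, is
$$\mu(M)=\max\big\{\mathrm{spr}\big(M\,\mathbf{diag}[z_1I,\dots,z_qI]\big)\ \big|\ z_j\in\mathbb C,\ |z_j|\le1\big\},$$
where $\mathrm{spr}$ is the spectral radius [14]. The NP-hardness of computing purely complex structured singular values is due to Toker and Özbay [18].

**Corollary 3.8.** *Unless P = NP, neither of the following can be approximated within any constant factor in polynomial time:*

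[a] *the depth in the matrix cube problem, with no bound on the ranks;*

[b] *$\mu(M)$ for repeated complex scalar blocks, with no bound on the block sizes.*

*Proof.* Part [a] follows from Theorem 3.7 because $\vartheta_r$ is unbounded.

For [b], take a pencil from that theorem and put $M=A_0^{-1}\mathbf{diag}[D,\dots,D]$. The matrix $M\,\mathbf{diag}[z_1I,\dots,z_qI]$ is similar to
$$T(z)=A_0^{-1/2}\,\mathbf{diag}[z_1D,\dots,z_qD]\,A_0^{-1/2}.$$
For real $z$ this is symmetric, and its largest norm over the cube is $\rho$. For complex $z$ with $|z_j|\le1$, its norm is at most $\|T(\mathrm{Re}\,z)\|+\|T(\mathrm{Im}\,z)\|\le2\rho$. Hence $\rho\le\mu(M)\le2\rho$, and we again let $r$ grow. ☐

**Example 3.1.** The threshold can be large even when every scalar variable has a coefficient matrix of rank at most one. Let $K$ consist of the diagonal matrices whose diagonal lies in the Euclidean unit ball of $\mathbb R^r$. The other constraints then define a product of balls, and $F(w)=\|w\|_4^2$. Taking $\zeta$ uniform on the coordinate vectors gives $\vartheta(K)\ge r/\mathbb E\|g\|_4^2\ge\sqrt{r/3}$. The inequalities $r^{-1/2}\|w\|_2^2\le F(w)\le\|w\|_2^2$ give $\vartheta(K)\le\sqrt r$.

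If the ball is replaced by the simplex $\{x\ge0,\ \sum_lx_l\le1\}$, then $F(w)=\|w\|_\infty^2$. The same reasoning gives $r/\mathbb E\max_lg_l^2\le\vartheta(K)\le r$. The lower bound is asymptotic to $r/(2\log r)$.

## 4. THE THRESHOLD AND REDUNDANCY DETECTION

We return to hit methods. In this section $K$ is a rational polytope. The method of [11, 15] draws its directions uniformly and adjusts the standing point. The following variant stands at $\Delta=0$ and uses (2.2) to choose the law of the directions.

**The Gaussian hit algorithm:**

> **Initialization:** Fix $\epsilon>0$. Find a feasible solution $(X,X_{jl})$ of (2.2) with value at least $\hat\rho-\epsilon/(1+\epsilon)$.
>
> **Repeat**
>
> *Direction:* Draw $v\sim N(0,X)$. For each $j$, let $\Delta_j^*$ be a vertex $D$ of $K$ that maximizes $(L_jv)^TD(L_jv)$.
>
> *Hit:* Follow the segment from $0$ to $\Delta^*$. If it leaves the set where $A(\Delta)\succeq0$, declare the LMI necessary.
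>
> **Until** the LMI is declared necessary or the allotted number of rays is used.

The segment lies in $K^q$, so a redundant LMI is never declared necessary.

**Theorem 4.1.** [a] *If $\rho\ge(1+\epsilon)^2\vartheta(K)$, then each ray detects the LMI with probability at least*
$$\frac{\epsilon^2}{3(1+\epsilon)^4\vartheta(K)^2}.$$

[b] *Let $1<\gamma<\vartheta(K)$. Suppose that a randomized polynomial-time method never declares a redundant LMI (1.1) necessary, and detects every such LMI of depth at least $\gamma$ with probability at least an inverse polynomial in the input length. Then NP = RP.*

*Proof.* [a] Write $\vartheta=\vartheta(K)$. Since $\hat\rho\ge\rho\ge1$, the initial solution has value at least $\rho/(1+\epsilon)$. Let $E$ be the event $G(v)>v^TA_0v$. On $E$ we have $v^TA(\Delta^*)v<0$, so the ray detects the LMI. By Lemma 2.1,
$$\mathbb E\,G(v)-1\ge\frac\rho{(1+\epsilon)\vartheta}-\frac\rho{(1+\epsilon)^2\vartheta}=\frac{\epsilon\rho}{(1+\epsilon)^2\vartheta}.$$
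The variable $v^TA_0v$ is a convex combination of squares of standard Gaussians, so its second moment is at most $3$. Therefore
$$\mathbb E\,G(v)-1\le\mathbb E\big[G(v)\mathbf 1_E\big]\le\rho\,\mathbb E\big[v^TA_0v\,\mathbf 1_E\big]\le\rho\sqrt{3\Pr(E)}.$$
Comparing the two estimates proves [a].

[b] Apply the reduction of Theorem 3.6 and repeat the method polynomially many times. This decides an NP-hard problem with one-sided error. ☐

Part [b] covers every polynomial-time rule for choosing weights, standing points and directions, including rules that adapt to earlier hit frequencies.

**Example 4.1.** We compute how the threshold changes when depth is measured from a weighted analytic center of the box. Give each constraint $1+x_j\ge0$ a positive rational weight $\omega_-$, and each constraint $1-x_j\ge0$ a positive rational weight $\omega_+$. Every coordinate of the weighted analytic center is
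$$c=\frac{\omega_--\omega_+}{\omega_-+\omega_+}.$$
Let $D=\mathbf{diag}[1,-1]$. Moving the origin to this center gives the block $K_c=\{xD\mid-1-c\le x\le1-c\}$, for which
$$F(w)=|w^TDw|-c\,w^TDw.$$

Let $\mathbb E\,F(\zeta)>0$ and $\Sigma=\mathbb E\,\zeta\zeta^T$. The matrix $\Sigma^{1/2}D\Sigma^{1/2}$ is nonzero and has nonpositive determinant. After scaling $\zeta$, its eigenvalues are $(\tau\pm1)/2$ for some $\tau\in[-1,1]$. Then $\mathbb E\,\zeta^TD\zeta=\tau$ and $\mathbb E|\zeta^TD\zeta|\le1$. For every $\tau$, equality is attained by a vector $\zeta$ supported on the coordinate axes. In polar coordinates,
$$\mathbb E|g_\zeta^TDg_\zeta|=\frac1{2\pi}\int_0^{2\pi}|\tau+\cos\varphi|\,d\varphi=\frac2\pi\Big(\sqrt{1-\tau^2}+\tau\arcsin\tau\Big)=:b(\tau).$$
Hence
$$\vartheta(K_c)=\max_{|\tau|\le1}\frac{1-c\tau}{b(\tau)-c\tau}.$$

For $c=0$ this is $\pi/2$. For $c\ne0$ the quotient equals $\pi/2$ at $\tau=0$ and has a nonzero derivative there, so $\vartheta(K_c)>\pi/2$. Since $b(1)=b'(1)=1$, the quotient $(1-\tau)/(b(\tau)-\tau)$ is unbounded as $\tau\to1$. It follows that $\vartheta(K_c)\to\infty$ as $|c|\to1$. Among these centers, the unweighted one has the smallest threshold.

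## 5. CONCLUSION

We have found the depth at which a necessary LMI becomes efficiently detectable, when the other constraints form a product of copies of a fixed block satisfying Assumption 1.1. Unless P = NP, no polynomial-time test improves on the worst-case factor $\vartheta(K)$ of the semidefinite bound. This includes the constant of the Matrix Cube Theorem at every rank. For polytopal blocks, a hit method works at every fixed depth above the threshold, and no efficient reweighting succeeds on all instances below it unless NP = RP.

We have not settled the endpoint $\gamma=\vartheta(K)$. The degree of the polynomial in our reduction depends on $K$ and $\gamma$, so we obtain no hardness factor that grows polynomially with the input size. Regions that are not products of fixed blocks, such as a single Euclidean ball of growing dimension, are not covered by the threshold formula.
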